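# Contraction in Random Echo State Networks: A Proof by One Moment Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Echo state networks (ESNs) model dynamical systems with a fixed, randomly generated recurrent layer. Zhang, Miller, and Wang proved that, when this layer is scaled to have limiting spectral radius below 1, one update increases the distance between two given states with probability exponentially small in the number of neurons. Their proof imports a concentration theorem for random projections. In this brief, we give a short, self-contained proof for the same sparse, Gaussian, and Bernoulli reservoirs, covering every reservoir size and the full parameter range. We differentiate one polynomial to bound each moment of a squared distance by the preceding moment, and then apply Markov's inequality. No moment generating function or concentration theorem is used, and the resulting exponent is more than twice the original one.

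**Index Terms**—Concentration of measure; echo state networks; echo state property; integration by parts; moment inequalities; random projections

## I. Introduction

An echo state network (ESN) is a recurrent neural network in which only the output weights are trained [1], [2]. The recurrent layer, or "reservoir," is drawn at random and then left unchanged. For such a network to be useful, its state should forget the initial condition and come to depend on the input history alone. This requirement is called the *echo state property* (ESP).

Jaeger showed that the ESP holds if the largest singular value of the reservoir matrix is below 1, and that it fails for zero input if the spectral radius exceeds 1 [1]. Zhang, Miller, and Wang studied the range between these two conditions for random reservoirs [3]. Their main result [3, Th. 7] says that, throughout this range, the state update is nonexpansive on a given pair of states with probability exponentially close to 1.

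The difficulty in that theorem is an upper tail bound for the length of a randomly projected vector, which [3] quotes from Achlioptas [4]. Achlioptas identified a worst-case vector, compared its moments with Gaussian moments, and applied Chernoff's method. Indyk and Naor [5] and Matoušek [6] gave simpler arguments based on sub-Gaussianity. Kane and Nelson used high moments instead, taking them from the Hanson–Wright inequality [7]. The simplest complete argument we know that yields the required constants for all three reservoir types is that of Garivier and Pilliat [8, Secs. 2.1–2.3]. Following [9] and [10], it bounds the exponential moment of a square by integrating against an auxiliary Gaussian variable.

The contributions of this brief are twofold. First, we observe that all three reservoir types satisfy Gaussian integration by parts *as an inequality* on polynomials with nonnegative coefficients. For a sparse reservoir of connectivity $c$, verifying this amounts to noting that $3c\ge1$. Second, we apply the inequality directly to powers of the squared distance. This treats all rows and columns in one calculation and proves the theorem of [3], with a better exponent.

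The underlying ideas have precedents. The Gaussian identity is Stein's lemma [11]. Newman proved a one-sided version for ferromagnets, which includes independent random signs [12]. Deriving moment inequalities from Stein-type identities is an established technique; see Chatterjee [13] and Barbour, Ross, and Wen [14]. Domination by Gaussian moments appears in [4], and sharp comparisons between even moments appear in [15] and [16]. We claim only the short route to the contraction theorem, and we assume none of these results.

Section II describes the model and states the theorem. Section III proves the polynomial inequality. Section IV completes the proof and compares it with the earlier ones, and Section V concludes.

## II. ESN Formulation

### A. State Update

A reservoir of $N$ neurons without output feedback evolves by

$$\mathbf{x}(n+1)=T(\mathbf{x}(n),\mathbf{u}(n+1))=\tanh\big(\mathbf{W}\mathbf{x}(n)+\mathbf{W}_{\rm in}\mathbf{u}(n+1)\big). \tag{1}$$

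Here $\mathbf{x}(n)\in[-1,1]^N$ is the state, $\mathbf{u}(n+1)$ is the input, $\mathbf{W}=(W_{ij})$ is the $N\times N$ reservoir matrix, and $\mathbf{W}_{\rm in}$ is the input matrix. The function $\tanh$ acts on each coordinate. We write $\|\cdot\|$ for the Euclidean norm.

### B. Three Types of Random Reservoirs

Fix $0<\rho<1$. The entries of $\mathbf{W}$ are independent copies of $\alpha w$, where $w$ and $\alpha$ are chosen in one of the following ways.

**Sparse reservoir**—For a connectivity $c\in[1/3,1)$,

$$\Pr(w=0)=1-c,\qquad \Pr(w=1)=\Pr(w=-1)=c/2,\qquad \alpha=\rho/\sqrt{cN}. \tag{2}$$

**Gaussian reservoir**—

$$w\sim\mathcal N(0,1),\qquad \alpha=\rho/\sqrt N. \tag{3}$$

**Bernoulli reservoir**—

$$\Pr(w=1)=\Pr(w=-1)=1/2,\qquad \alpha=\rho/\sqrt N. \tag{4}$$

These are exactly the reservoirs of [3]. We treat (4) as the case $c=1$ of (2). In every case the entries have a symmetric distribution and $E[W_{ij}^2]=\rho^2/N$.

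### C. The Contraction Theorem

**Theorem 1 (Zhang, Miller, and Wang [3, Th. 7])**—Let $N\ge1$ and $0<\rho<1$, and let $\mathbf{W}$ follow (2), (3), or (4). Fix $\mathbf{x}(n),\tilde{\mathbf{x}}(n)\in[-1,1]^N$, and update both by (1) with a common input. Then

$$\Pr\big(\|\mathbf{x}(n+1)-\tilde{\mathbf{x}}(n+1)\|\le\|\mathbf{x}(n)-\tilde{\mathbf{x}}(n)\|\big)>1-\exp\left(-\frac N2\left(\frac{(1-\rho)^2}{2}-\frac{(1-\rho)^3}{2}\right)\right). \tag{5}$$

The exponential in (5) equals $\exp(-N\rho(1-\rho)^2/4)$. As in the proof in [3], the probability is over $\mathbf{W}$, with the two states held fixed.

## III. Integration by Parts and Random Reservoirs

In this section, we prove the one property of the weight distributions that is needed.

**Lemma 1**—Let $X_1,\dots,X_d$ be independent, each a constant real multiple of a variable $w$ from (2), (3), or (4). If $P$ is a polynomial in $X_1,\dots,X_d$ with nonnegative coefficients, then for each $a$,

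$$E[X_aP]\le E[X_a^2]\;E\!\left[\frac{\partial P}{\partial X_a}\right]. \tag{6}$$

*Proof:* By linearity, we may take $P=X_a^mQ$, where $Q$ is a product of powers of the other variables. By independence, $E[Q]$ factors out of both sides, and by symmetry it is nonnegative. If $m$ is even, both sides vanish. If $m$ is odd, the constant multiplying $w$ enters both sides to the even power $m+1$, so it remains to check that

$$E[w^{m+1}]\le m\,E[w^2]\,E[w^{m-1}].$$

This is an equality for $m=1$. It is also an equality for Gaussian $w$, since then $E[w^{m+1}]=1\cdot3\cdots m$. For discrete $w$ and $m\ge3$, it reads $c\le mc^2$, which holds because $c\ge1/3$. ∎

## IV. Why One Moment Recursion Is Enough for Contraction

We now prove Theorem 1 in a stronger form.

**Theorem 2**—Under the assumptions of Theorem 1, if $\mathbf{x}(n)\ne\tilde{\mathbf{x}}(n)$, then

$$\Pr\big(\|\mathbf{x}(n+1)-\tilde{\mathbf{x}}(n+1)\|\ge\|\mathbf{x}(n)-\tilde{\mathbf{x}}(n)\|\big)<\exp\left(-\frac{N(1-\rho)^2}{2\rho}\right). \tag{7}$$

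*Proof:* Let $\mathbf{z}$ be the unit vector in the direction of $\mathbf{x}(n)-\tilde{\mathbf{x}}(n)$, and put

$$X_{ij}=W_{ij}z_j,\qquad Y_i=\sum_jX_{ij},\qquad S=\sum_iY_i^2=\|\mathbf{W}\mathbf{z}\|^2.$$

Since $\tanh$ is 1-Lipschitz and the input is common to both states, the event in (7) implies $S\ge1$.

For each integer $k\ge0$, the polynomial $Y_iS^k$ has nonnegative coefficients in the independent variables $X_{ij}$. Its derivative with respect to $X_{ij}$ is $S^k+2kY_i^2S^{k-1}$, where the second term is absent if $k=0$. Lemma 1 and $\sum_jE[X_{ij}^2]=\rho^2/N$ therefore give

$$\begin{aligned}
E[S^{k+1}]&=\sum_{i,j}E\big[X_{ij}\,Y_iS^k\big]\\
&\le\frac{\rho^2}{N}\sum_iE\big[S^k+2kY_i^2S^{k-1}\big]
=\rho^2\Big(1+\frac{2k}{N}\Big)E[S^k].
\end{aligned} \tag{8}$$

The factor $\rho^2(1+2k/N)$ is at most $\rho$ as long as $k\le N(1-\rho)/(2\rho)$. Let $K=\lceil N(1-\rho)/(2\rho)\rceil$. Markov's inequality, (8) for $k=0,\dots,K-1$, and $\rho<e^{-(1-\rho)}$ yield

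$$\Pr(S\ge1)\le E[S^K]\le\rho^K<\exp\left(-\frac{N(1-\rho)^2}{2\rho}\right). \qquad ∎$$

*Proof of Theorem 1:* If the two states coincide, the probability in (5) is 1. Otherwise, (5) follows from (7), because $1/(2\rho)>\rho/4$. ∎

The exponent in (7) is $2/\rho^2$ times that in (5). For $\rho=0.91$ and $N=1000$, one of the settings simulated in [3], the bound on the failure probability drops from about $0.158$ to about $0.012$.

Table I compares the proof with the one obtained by inserting the argument of [8] into [3]. Both begin with the Lipschitz reduction used in [1] and [3]. The argument of [8] then controls exponentials of *linear* forms, whereas $S$ is *quadratic*. The auxiliary Gaussian variable, the exchange of integrals, and the Gaussian integration all serve to bridge that gap. Lemma 1 applies to powers of $S$ as they stand, so these steps disappear. The check on the weights is also shorter, because it compares two consecutive even moments instead of two power series.

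**TABLE I. Steps Needed to Bound $\Pr(S\ge1)$**

| Task | Sub-Gaussian argument [8] | Present argument |
|---|---|---|
| Check the weight distribution | Compare two power series, by induction on their coefficients | $c\le mc^2$ for $m\ge3$ |
| Pass from weights to $S$ | Multiply generating functions along a row; linearize the square with an auxiliary Gaussian; apply Fubini's theorem; evaluate a Gaussian integral; multiply over rows | Extend to polynomials by linearity; differentiate $Y_iS^k$ and sum |
| Obtain the tail bound | Apply Markov's inequality; choose the Chernoff parameter; estimate $\varepsilon-\ln(1+\varepsilon)$ | Apply Markov's inequality to $K$ factors, each at most $\rho$ |

**Remark 1 (Accuracy)**—Chernoff's method, applied at the exact threshold, also improves on (5), and its exponent is better than the convenient one in (7). The recursion itself, however, is at least as accurate. It gives

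$$\Pr(S\ge1)\le M_k:=\prod_{l=0}^{k-1}\rho^2\Big(1+\frac{2l}{N}\Big)\qquad\text{for every }k\ge0.$$

For Gaussian weights, (8) is an equality, so $M_k=E[S^k]$. The Gaussian Chernoff bound $e^{-t}E[e^{tS}]=\sum_k(e^{-t}t^k/k!)\,M_k$ is thus a weighted average of the $M_k$, and it is never smaller than $\inf_kM_k$. This is an instance of an observation of Philips and Nelson [17].

**Remark 2 (Scope)**—The event $S\ge1$ does not involve the input, so the bounds hold for all inputs simultaneously. By conditioning, Theorem 1 also holds for a random pair of states independent of $\mathbf{W}$. It cannot hold for all states chosen after $\mathbf{W}$ is drawn. Indeed, the largest singular value of $\mathbf{W}$ tends to $2\rho$ [18]. For $\rho>1/2$, large $N$, and zero input, the update therefore expands, with high probability, the distance from $\mathbf{0}$ to a sufficiently small multiple of a top right singular vector. As in [3], the result concerns one update of a given pair and does not assert the strict ESP.

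## V. Conclusion

We gave a self-contained proof of the contraction theorem of Zhang, Miller, and Wang for sparse, Gaussian, and Bernoulli reservoirs. An inequality checked on monomials shows that consecutive moments of $\|\mathbf{W}\mathbf{z}\|^2$ have ratio at most $\rho^2(1+2k/N)$. This ratio stays at most $\rho$ for a number of steps proportional to $N$, which is why expansion is exponentially unlikely in a large reservoir.

## References

1. Jaeger H. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, German National Research Center for Information Technology; 2001.
2. Jaeger H, Haas H. Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication. Science. 2004; 304(5667):78–80.
3. Zhang B, Miller DJ, Wang Y. Nonlinear system modeling with random matrices: Echo state networks revisited. IEEE Trans Neural Netw Learn Syst. 2012; 23(1):175–182.
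4. Achlioptas D. Database-friendly random projections. Proc. 20th ACM Symp. Principles Database Syst.; 2001. p. 274–281. Full version: J Comput Syst Sci. 2003; 66(4):671–687.
5. Indyk P, Naor A. Nearest-neighbor-preserving embeddings. ACM Trans Algorithms. 2007; 3(3), Art. 31.
6. Matoušek J. On variants of the Johnson–Lindenstrauss lemma. Random Struct Algorithms. 2008; 33(2):142–156.
7. Kane DM, Nelson J. A derandomized sparse Johnson–Lindenstrauss transform. arXiv:1006.3585; 2010.
8. Garivier A, Pilliat E. On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma. Trans Mach Learn Res. 2025. Corrected version: arXiv:2409.06275.
9. Hsu D, Kakade SM, Zhang T. A tail inequality for quadratic forms of subgaussian random vectors. Electron Commun Probab. 2012; 17(52):1–6.
10. Wainwright MJ. High-Dimensional Statistics: A Non-Asymptotic Viewpoint. Cambridge: Cambridge University Press; 2019.
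11. Stein CM. Estimation of the mean of a multivariate normal distribution. Ann Statist. 1981; 9(6):1135–1151.
12. Newman CM. Gaussian correlation inequalities for ferromagnets. Z Wahrsch Verw Gebiete. 1975; 33:75–93.
13. Chatterjee S. Stein's method for concentration inequalities. Probab Theory Relat Fields. 2007; 138:305–321.
14. Barbour AD, Ross N, Wen Y. Central moment inequalities using Stein's method. arXiv:1802.10225; 2018.
15. Nayar P, Oleszkiewicz K. Khinchine type inequalities with optimal constants via ultra log-concavity. Positivity. 2012; 16(2):359–371.
16. Havrilla A, Nayar P, Tkocz T. Khinchin-type inequalities via Hadamard's factorisation. Int Math Res Not. 2023; (3):2429–2445.
17. Philips TK, Nelson R. The moment bound is tighter than Chernoff's bound for positive tail probabilities. Amer Statist. 1995; 49(2):175–178.
18. Yin YQ, Bai ZD, Krishnaiah PR. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab Theory Relat Fields. 1988; 78(4):509–521.
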